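# The Exact Learning-Rate Threshold of Stochastic RAD and ADAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relativistic adaptive gradient descent (RAD) extends ADAM with a speed coefficient and an increasing symplectic factor $\zeta_k$. Its known convergence bound omits momentum and bias correction, assumes bounded gradients, forces $\beta_2$ extremely close to one, and requires $\alpha L\le\sqrt{\zeta_0}/2$. We determine the exact threshold for such a bound at every fixed pair $(\beta_1,\beta_2)$. The threshold $\Lambda(\beta_1,\beta_2)$ is given by a variational formula over scalar sequences. If $\alpha L<\Lambda\sqrt{\zeta_\infty}$, the complete algorithm has error $O(1/N)$ plus a noise term, even with unbounded gradients and biased, dependent samples. If $\alpha L>\Lambda\sqrt{\zeta_\infty}$, its loss can tend to infinity without any noise. We evaluate $\Lambda$ in closed form for infinitely many $\beta_1$ and prove $3.993766<\Lambda(0.9,0.999)<3.993768$.

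## I. Introduction

Reinforcement learning (RL) commonly trains neural networks with a constant learning rate, on gradients that are correlated through a replay buffer and biased by bootstrapping. To stabilize such training, Lyu et al. [1] derived RAD from a relativistic Hamiltonian system, with ADAM [2] as a special case. Their main theorem, close to that of Zaheer et al. [3], states that

$$\frac1N\sum_{k<N}\mathbb E\|\nabla J(\theta_k)\|^2=O\Big(\frac{J(\theta_0)-\inf J}{\alpha N}+\frac{\sigma^2}{N}\sum_{k<N}\frac1{B_k\sqrt{\zeta_k}}\Big).\tag{1}$$

It is proved for $\beta_1=0$, without bias correction, and for stochastic gradients with coordinates bounded by $M$. It requires $\alpha L\le\sqrt{\zeta_0}/2$ and $1-\beta_2\le\zeta_0/(16M^2\delta^2)$.

Many analyses of ADAM allow momentum and unbounded gradients, but use learning rates that shrink with time, the horizon, or the target accuracy [4]–[7]. For constant learning rates, the closest result we know is due to Barakat and Bianchi [8]. They assume $\beta_1<\sqrt{\beta_2}$ and omit bias correction. Their admissible effective steps lie below $2/L$ with exact gradients and below $3/(2L)$ with noise. Local convergence holds up to the much larger step $2(1+\beta_1)/((1-\beta_1)L)$ [9]. Other works study boundedness on quadratics [10] and oscillation at the edge of stability [11]. These results do not locate the point at which (1) fails.

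Control theory offers tools for this question. Zames–Falb multipliers [12] certify the convergence of linear momentum methods [13], and Kharitenko and Scherer [14] showed by duality that such tests are exact for linear systems when the dimension is unrestricted. For the heavy-ball method on strongly convex functions, circular orbits obstruct convergence [15], and frequency conditions guarantee it [16]. We borrow multipliers, duality and circular orbits from these works. The new difficulty is that RAD is itself nonlinear and time-varying.

Our contributions are as follows.

1. We prove a bound of the form (1) for the complete algorithm, for all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, at every learning rate below a threshold $\Lambda\sqrt{\zeta_\infty}/L$.
2. We prove divergence at every learning rate above the same threshold. The two results meet at fixed hyperparameters, with no limit taken and no constant factor lost.
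3. We evaluate the threshold exactly for infinitely many $\beta_1$, and to within $2\times10^{-6}$ at the default setting.

Section II fixes notation, and Section III defines the threshold. Section IV gives the convergence analysis, Section V evaluates the threshold, and Section VI concludes. Proofs are in the appendix.

## II. Preliminaries

### A. Relativistic adaptive gradient descent

Let $g_k\in\mathbb R^n$ be the gradient estimate at $\theta_k$. Starting from $m_{-1}=y_{-1}=0$, first-order RAD [1, Algorithm 3] performs the coordinatewise updates

$$\begin{gathered}m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad y_k=\beta_2y_{k-1}+(1-\beta_2)g_k^2,\\ \theta_{k+1}=\theta_k-s_k,\qquad s_k=\frac{\alpha c_km_k}{\sqrt{\delta^2y_k+\zeta_k}},\qquad c_k=\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}}.\end{gathered}\tag{2}$$

Here $\alpha,\delta>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. The sequence $\zeta_k\in(0,1]$ is nondecreasing, with limit $\zeta_\infty$. As in [1], ADAM means the case of $\delta=1$ and constant $\zeta_k$. All our results also hold without bias correction, that is, with $c_k\equiv1$. We write

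$$b=\frac{\beta_1}{1-\beta_1},\qquad \mu=\frac{1-\beta_1}{1+\beta_1}=\frac1{1+2b},\qquad(\partial_dx)_k=x_{k+d}-x_k .$$

### B. Smooth interpolation

A function is $L$-smooth if its gradient is $L$-Lipschitz. Define

$$I_L(x,g;x',g')=\tfrac12\langle g+g',x'-x\rangle+\tfrac L4\|x'-x\|^2-\tfrac1{4L}\|g'-g\|^2 .$$

This quantity is additive over coordinates and nondecreasing in $L$. We use the following published result.

**Lemma 1** ([17], [18]). *Let $(x_i,g_i,f_i)$ be any family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is an $L$-smooth $J$ with $J(x_i)=f_i$ and $\nabla J(x_i)=g_i$ for all $i$ if and only if $f_j-f_i\le I_L(x_i,g_i;x_j,g_j)$ for all $i,j$.*

## III. Dissipation perspective on the learning rate

This section defines the threshold through a single particle. For a periodic scalar input $(g_k)_{k\in\mathbb Z}$, the normalized steady response of RAD is

$$m_k=(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{k-j},\quad y_k=(1-\beta_2)\sum_{j\ge0}\beta_2^jg_{k-j}^2,\quad x_k-x_{k+1}=s_k=\frac{m_k}{\sqrt{1+y_k}}.\tag{3}$$

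For $d\in\mathbb Z\setminus\{0\}$, let $E_d^a(g)$ be the average of $I_a(x_k,g_k;x_{k+d},g_{k+d})$ over one period. It measures how much this particle lets an $a$-smooth potential rise over $d$ steps.

**Definition 1.** A *multiplier at level $a>0$* is a sequence $(w_d)_{d\ne0}$ with $w_d\ge0$ and $\sum_dd^2w_d=1$ such that

$$\sum_dw_dE_d^a(g)\le0\quad\text{for every periodic scalar input }g.\tag{4}$$

The *threshold* $\Lambda=\Lambda(\beta_1,\beta_2)$ is the supremum of the levels at which a multiplier exists.

The series converges because $E_d^a(g)=O(d^2)$. The definition involves no objective, dimension, noise, speed coefficient or schedule. Two lemmas make it usable.

**Lemma 2.** *A multiplier at level $a$ satisfies $a/4\le\bar w:=\sum_dd\,w_d\le1$. Moreover, for all real $\omega$,*

$$\Phi(\omega):=\sum_dw_d\Big[A(\omega)\sin^2\frac{d\omega}2-\sin\omega\sin d\omega\Big]\le0,\qquad A(\omega)=a-\frac{\sin^2\omega+(1-\cos\omega)^2/\mu^2}{a}.$$

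**Lemma 3.** *Every level $a\in(0,\Lambda)$ has a multiplier with $w_1>0$.*

Lemma 2 gives $\Lambda\le4$, and Theorem 3 below gives $\Lambda>0$.

## IV. Convergence analysis of RAD

**Assumption 1.** The objective $J$ is $L$-smooth, and $\Delta=J(\theta_0)-\inf J<\infty$.

**Assumption 2.** The errors $\xi_k=g_k-\nabla J(\theta_k)$ satisfy $\mathbb E\|\xi_k\|^2\le\sigma^2/B_k$.

Both follow from the hypotheses of [1], with $B_k$ the batch size. The errors may be biased and arbitrarily dependent. Because RAD limits its response to large gradients, we measure stationarity by

$$\Psi(v)=\sum_{i=1}^n\frac{v_i^2}{\sqrt{\delta^2v_i^2+\zeta_\infty}}.$$

**Theorem 1.** *For every $\beta_1,\beta_2$ and $\varepsilon\in(0,\Lambda)$ there is a constant $C=C(\beta_1,\beta_2,\varepsilon)$ with the following property. Let Assumptions 1 and 2 hold, and suppose that $\alpha L\le(\Lambda-\varepsilon)\sqrt{\zeta_K}$ for some $K\ge0$. Then, for all $N\ge1$,*

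$$\frac1N\sum_{k<N}\mathbb E\,\Psi(\nabla J(\theta_k))\le C\Big(\frac{\Delta}{\alpha N}+\frac{\sigma^2}N\sum_{k<N}\frac1{B_k\max\{\sqrt{\zeta_k},\alpha L\}}+\frac{R_K}N\Big),\tag{5}$$

*where $R_K=n\alpha L\delta^{-2}K\sum_{j<K}(\beta_1^2/\beta_2)^j$. The bound also holds on every sample path, with $\|\xi_k\|^2$ in place of $\sigma^2/B_k$.*

The term $R_K$ pays for the initial steps during which $\zeta_k$ is too small. It vanishes for $K=0$, and the bound is then dimension-free. The threshold cannot be raised for any choice of hyperparameters.

**Theorem 2.** *Fix any parameters in (2), and let $\alpha L>\Lambda\sqrt{\zeta_\infty}$. In some finite dimension there are a starting point and an $L$-smooth $J$, with bounded gradient and a global minimizer, such that RAD with exact gradients satisfies*

$$\liminf_{k\to\infty}J(\theta_k)/k>0,\qquad\inf_k\|\nabla J(\theta_k)\|>0 .$$

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\|\nabla J\|_\infty\le M$ and $\alpha L\le(\Lambda-\varepsilon)\sqrt{\zeta_0}$. Then (1) holds with constant $C\sqrt{\delta^2M^2+1}$.*

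**Corollary 2** (Convergence of RAD and ADAM). *Under Assumptions 1 and 2, fix a schedule with $\alpha L<\Lambda\sqrt{\zeta_\infty}$. The left side of (5) tends to zero if $B_k\to\infty$, and is $O(\log N/N)$ if $B_k=B(k+1)$. If $\sum_k1/B_k<\infty$, it is $O(1/N)$ and $\nabla J(\theta_k)\to0$ almost surely.*

**Remark 1.** We have not optimized $C$, and the proof gives a very large value near the threshold. If $\alpha L\le(1-\beta_1)^2\sqrt{\zeta_0}/2$, it gives a polynomial in $(1-\beta_1)^{-1}$ and $(1-\beta_2)^{-1}$. If also $\beta_1=0$ and $c_k\equiv1$, it gives an absolute constant. Corollary 1 therefore contains the theorem of [1] up to an absolute factor, without its condition on $\beta_2$. For a schedule that depends on $N$, the term $R_K/N$ need not vanish.

## V. Value of the threshold

Let $\gamma=b(1+b)$ and $F(t)=2(1-t)+2\sqrt{1-t+t^2/\mu^2}$.

**Theorem 3.**

*(a) For all $\beta_1,\beta_2$ and every integer $Q\ge2$, we have $2\mu\le\Lambda\le F(\sin^2(\pi/Q))$. In particular, $\Lambda(0,\beta_2)=2$.*

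*(b) If $\beta_1\ge0.9$ and $\beta_2\ge(1+\beta_1)/2$, then*

$$\Lambda\ge\hat a:=\frac{8\gamma+1+2\sqrt{16\gamma^2+3\gamma}}{4\gamma+1}.$$

*Equality holds whenever $(\hat a-1)/(8\gamma)=\sin^2(\pi/Q)$ for an integer $Q\ge2$. For each $Q\ge49$, some $\beta_1\ge0.9$ satisfies this equation.*

For $\beta_1=0.9$ we have $\hat a=(721+\sqrt{519480})/361=3.9937662\ldots$ and $F(\sin^2(\pi/49))=3.9937672\ldots$. Hence

$$3.993766<\Lambda(0.9,\beta_2)<3.993768\qquad\text{for all }\beta_2\in[0.95,1).$$

The corresponding constant is $1/2$ in [1], and is less than $3/2$ in the stochastic result of [8]. The local stability limit is $38$.

## VI. Conclusion

A single number $\Lambda(\beta_1,\beta_2)$ separates the learning rates at which RAD obeys a noise-robust $O(1/N)$ bound from those at which its loss can diverge. The speed coefficient and bias correction do not move this boundary, and the symplectic factor enters only through its limit. The case $\alpha L=\Lambda\sqrt{\zeta_\infty}$, a closed form for general coefficients, and second-order RAD are not settled here.

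## Appendix

### A. Proof of Corollaries 1 and 2

If $\|v\|_\infty\le M$, then $\|v\|^2\le\sqrt{\delta^2M^2+1}\,\Psi(v)$. Theorem 1 with $K=0$ gives Corollary 1.

In Corollary 2, suitable $\varepsilon$ and $K$ exist independently of $N$, so (5) gives the rates. If $\sum_k1/B_k<\infty$, then $\sum_k\Psi(\nabla J(\theta_k))$ has finite expectation. Its terms therefore tend to zero almost surely. ∎

### B. Proof of Lemma 2

Apply (4) to $\tau g$, divide by $\tau^2$, and let $\tau\to0$. By dominated convergence, (4) holds for the linear response $s=m$. The input $g\equiv1$ gives $a/4\le\bar w$, and $\bar w\le1$ follows from $d\le d^2$.

For $\omega\in2\pi\mathbb Q$, the sequence $x_k=e^{i\omega k}$ is the linear response to

$$g_k=(1+b)s_k-bs_{k-1}=\big((1-\cos\omega)/\mu-i\sin\omega\big)x_k .$$

Adding (4) for the real and imaginary parts gives $\Phi(\omega)\le0$. Continuity covers all other $\omega$. ∎

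### C. Proof of Lemma 3

Norms here are root mean squares over a period. Take a multiplier $w$ at a level $a'>a$, and let $p$ be the greatest common divisor of its support. For some $c,c'>0$,

$$\sum_dw_dE_d^a\le-c\sum_dw_d(\|\partial_dx\|^2+\|\partial_dg\|^2)\le-c'(\|\partial_px\|^2+\|\partial_pg\|^2).$$

The second step uses Bézout's identity and the triangle inequality. It suffices to prove, with $C'$ independent of $g$, that

$$2a(E_1^a+E_{-1}^a)=a^2\|s\|^2-\|\partial_1g\|^2\le C'(\|\partial_px\|^2+\|\partial_pg\|^2).\tag{6}$$

We can then add a small weight at $d=\pm1$ and renormalize. For $p=1$, (6) is immediate.

Let $p\ge2$. The function $\Phi$ at level $a'$ is $C^2$, nonpositive, and zero at $2\pi/p$. Hence $0=\Phi'(2\pi/p)=-\bar w\sin(2\pi/p)$, which forces $p=2$. Next, $0\ge\Phi''(\pi)=A(\pi)/2+2\bar w$ gives $A(\pi)<0$, so $a<a'<2/\mu$.

Since $s_k/m_k\in(0,1]$ when $m_k\ne0$, separating equal and opposite signs gives

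$$|s_k-s_{k-1}|\le|m_k-m_{k-1}|+|s_k+s_{k-1}|.$$

Thus $2\|s\|\le\|\partial_1m\|+2\|\partial_2x\|$. Also,

$$g_{k+1}-g_k=(m_{k+1}-m_k)/\mu-b(m_{k+1}-m_{k-1}),\qquad\|\partial_2m\|\le\|\partial_2g\|.$$

Together these give $a\|s\|\le\frac{a\mu}2\|\partial_1g\|+a(\|\partial_2g\|+\|\partial_2x\|)$. Since $a\mu/2<1$, squaring and Young's inequality prove (6). ∎

### D. Proof of Theorem 1

We work on a fixed sample path and take $K$ minimal. Replacing $(J,g,\alpha,\delta)$ by $(J/L,g/L,\alpha L,\delta L)$ preserves the iterates, so assume $L=1$. Constants $c,C>0$ depend only on $\beta_1,\beta_2,\varepsilon$. Note that $\sqrt{1-\beta_2}\le c_k\le1+b$.

Write $\nabla_k=\nabla J(\theta_k)$ and $z_k=m_k-\nabla_k$. The sequences $a_k=\alpha/\sqrt{\zeta_k}$ and $\nu_k=\min\{a_k,4\}$ are nonincreasing. With sums over $k<N$, put

$$\begin{gathered}X_N=\sum\|s_k\|^2/\nu_k,\qquad Y_N=\sum\nu_k\|s_k\|^2\le16X_N,\qquad P_N=\sum\langle m_k,s_k\rangle\ge0,\\T_N=\sum\nu_k\|z_k\|^2,\qquad W_N=\Delta+\sum\nu_k\|\xi_k\|^2 .\end{gathered}$$

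**Step 1: Reduction to $X_N$.** We have $z_0=-\beta_1\nabla_0+(1-\beta_1)\xi_0$ and

$$z_k=\beta_1z_{k-1}+\beta_1(\nabla_{k-1}-\nabla_k)+(1-\beta_1)\xi_k .$$

Use $\|\nabla_k\|^2\le2(J(\theta_k)-\inf J)$. Minkowski's inequality and the summed descent lemma give, respectively,

$$\sqrt{T_N}\le b\sqrt{Y_{N-1}}+C\sqrt{W_N},\tag{7}$$

$$\tfrac12\|\nabla_N\|^2+P_N\le\Delta+\big(\sqrt{T_N}+\tfrac12\sqrt{Y_N}\big)\sqrt{X_N}\le C(W_N+X_N).\tag{8}$$

Next we use a self-bounding argument of the kind found in [6]. In one coordinate, let $D_k=\sqrt{\delta^2y_k+\zeta_\infty}$. Since $D_k\ge\sqrt{\beta_2}D_{k-1}$,

$$y_k/D_k\le\sqrt{\beta_2}\,y_{k-1}/D_{k-1}+(1-\beta_2)g_k^2/D_k .$$

Hence $\sum y_k/D_k\le2\sum g_k^2/D_k$. Comparing $v^2$ with $y_k$ shows that $v^2/\sqrt{\delta^2v^2+\zeta_\infty}\le(v^2+y_k)/D_k$. Finally, $\alpha m_k^2/D_k\le m_ks_k/c_k$ and $\alpha/D_k\le\nu_k$. Writing $\nabla_k=m_k-z_k$ and $g_k=\nabla_k+\xi_k$, we obtain

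$$\alpha\sum_{k<N}\Psi(\nabla_k)\le C(P_N+T_N+W_N)\le C(W_N+X_N).\tag{9}$$

**Step 2: The multiplier on finite signals.** By Lemma 3, fix a multiplier at level $\Lambda-\varepsilon/2$ with $w_1>0$. Put $L'=(\Lambda-\varepsilon/2)/(\Lambda-\varepsilon)>1$. Consider vector sequences on $\mathbb Z$ with $g$ bounded, $\partial_1g\in\ell^2$ and $s=-\partial_1x\in\ell^1$. Define

$$\mathcal E(g,s)=\sum_dw_d\sum_kI_{L'}(x_k,g_k;x_{k+d},g_{k+d}).$$

For $d>0$, the inner products in the inner sum add up to

$$-\frac12\sum_k\sum_{i=0}^{d-1}\langle g_{k-i}+g_{k-i+d},s_k\rangle .$$

This differs from $-d\sum_k\langle g_k,s_k\rangle$ by a bilinear form in $(\partial_1g,s)$ of norm at most $d^2/2$. Replacing $d$ by $-d$ changes its sign. Since $\|\partial_d\cdot\|_2\le|d|\|\partial_1\cdot\|_2$, it follows that

$$\mathcal E(g,s)=-\bar w\sum_k\langle g_k,s_k\rangle+\mathcal B(\partial_1g,s),\tag{10}$$

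where $\mathcal B$ is a quadratic form on $\ell^2\times\ell^2$ of norm at most $C$.

Let $\tilde g$ be finitely supported. Let $\tilde s$ be its response under (2) with $c_k\equiv1$ and a constant $\zeta$ satisfying $\alpha/\sqrt\zeta\le\Lambda-\varepsilon$. We claim that

$$\mathcal E(\tilde g,\tilde s)\le0.\tag{11}$$

In each coordinate, measure positions in units of $\alpha/\delta$ and gradients in units of $\sqrt\zeta/\delta$. The response becomes (3), and $I_{L'}$ becomes a positive multiple of $I_a$ with $a\le\Lambda-\varepsilon/2$. Repeat the input with period $Q\to\infty$. The moments decay geometrically between repetitions. Thus $QE_d^a$ converges to the corresponding sum over $\mathbb Z$ and is $O(d^2)$ uniformly in $Q$. Dominated convergence in (4) proves (11).

**Step 3: Blocks with nearly constant parameters.** Let $a_*=(1-\beta_1)^2/2$, and let $N_1\le\infty$ be the first $k\ge K$ with $a_k\le a_*$. For $k<N_1$ we have $c\le\nu_k\le4$. Consider $K\le K'<N\le N_1$ such that

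$$|c_k-1|\le\eta,\qquad a_k\le(1+\eta)a_{N-1}\qquad(K'\le k<N).$$

We claim that, for a sufficiently small $\eta=\eta(\beta_1,\beta_2,\varepsilon)\le1/2$,

$$X_N\le CV,\qquad V:=W_N+X_{K'}.\tag{12}$$

For the proof, continue the run from time $N$ with exact gradients, $c_k=1$ and $\zeta_k=\zeta_{N-1}$. Estimates (7)–(9) remain valid. Fix $t>N$ and put $\tau_t=\|\nabla_t\|^2+\|m_t\|^2$.

Hold the trajectory at $\theta_0$ before time $0$ and at $\theta_t$ after time $t$. Denote its true gradients and its steps by $\nabla^\circ$ and $s^\circ$. Lemma 1, with the slack $L'-1$ retained at $d=1$, gives

$$\mathcal E(\nabla^\circ,s^\circ)\ge\bar w\,(J(\theta_t)-J(\theta_0))+\tfrac14w_1(L'-1)\|s^\circ\|_2^2\ge cX_t-\Delta.\tag{13}$$

Let $\tilde g$ be $(g_0,\dots,g_t)$ extended by zero, and let $\tilde s$ be its response with $\zeta=\zeta_{N-1}$ as in (11). Coordinatewise, $|\tilde s_k-s_k|\le C|s_k|$ for $k<K'$, and $|\tilde s_k-s_k|\le C\eta|s_k|$ for $K'\le k<t$. Also $\sum_{k\ge t}\|\tilde s_k\|^2\le C\tau_t$. Therefore

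$$\|\partial_1\tilde g-\partial_1\nabla^\circ\|_2^2+\|\tilde s-s^\circ\|_2^2\le C(V+\tau_t+\eta^2X_t),\qquad\|\partial_1\nabla^\circ\|_2^2\le\|s^\circ\|_2^2\le4X_t .$$

By (7), (8) and $g_k=m_k-z_k+\xi_k$, we have $\sum_{k<j}\langle|g_k|,|s_k|\rangle\le C(W_j+X_j)$ for every $j$. Use this with $j=K'$ and $j=t$ to compare the first terms of (10). Use the last display to compare the second terms. The result is

$$|\mathcal E(\nabla^\circ,s^\circ)-\mathcal E(\tilde g,\tilde s)|\le C\Big(\eta X_t+V+\tau_t+\sqrt{(V+\tau_t)X_t}\Big),$$

with $C$ independent of $\eta$. For small $\eta$, (11) and (13) now imply

$$X_t\le C(V+\tau_t)\qquad(t>N).\tag{14}$$

**Step 4: Removing the terminal term.** We first show that the continued run has bounded steps. Primed constants may depend on the run. With $g_{-1}=0$,

$$m_k-g_k=-\sum_{j=0}^k\beta_1^{j+1}(g_{k-j}-g_{k-j-1}).\tag{15}$$

The denominator in (2) is bounded below by a positive constant, and by $c'\beta_2^{j/2}|g_{k-j}|$ for every $j\le k$. Choose $\vartheta\in(0,1)$ with $\beta_1\beta_2^{-\vartheta/2}<1$. Then, coordinatewise,

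$$|s_k|\le C'+C'\sum_{j=0}^k(\beta_1\beta_2^{-\vartheta/2})^j|g_{k-j}-g_{k-j-1}|^{1-\vartheta}.$$

Since $\|g_i-g_{i-1}\|\le\|s_{i-1}\|$ for $i>N$, we get $\|s_k\|\le C''(1+\max_{i<k}\|s_i\|^{1-\vartheta})$. The steps are therefore bounded, and $X_t=O(t)$.

By (7) and (9), $\sum_{k<t}(\Psi(\nabla_k)+\|z_k\|^2)=O(t)$. Thus $\tau_t$ is bounded along a subsequence, and (14) gives $X_\infty<\infty$. The same sum is then finite, so $\tau_t\to0$. Letting $t\to\infty$ in (14) proves (12).

**Step 5: Joining the blocks.** For a single index $K\le k<N_1$, we have $\|s_k\|\le C(\|z_k\|+\|\nabla_k\|)$. Hence (7) and (8) give $X_{k+1}\le C(W_{k+1}+X_k)$.

At most $C$ indices violate $|c_k-1|\le\eta$. Since $a_*<a_k\le4$ on $[K,N_1)$, this interval splits into at most $C$ single indices and blocks of the kind in Step 3. Iterating gives

$$X_N\le C(W_N+X_{\min\{K,N\}})\tag{16}$$

for $N\le N_1$.

For $k\ge N_1$ we have $\|s_k\|^2/\nu_k\le(1+b)\langle m_k,s_k\rangle$. For $N>N_1$ we also have $Y_N\le16X_{N_1}+a_*^2X_N$. Thus (7) and (8) yield

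$$X_N\le X_{N_1}+(1+b)\Delta+(1+b)^2a_*X_N+C\sqrt{(W_N+X_{N_1})X_N}.$$

Since $(1+b)^2a_*=1/2$, (16) holds for all $N$. If $a_0\le a_*$, only this paragraph and Step 1 are needed, which proves the claims about $C$ in Remark 1.

Finally, the Cauchy–Schwarz inequality in (2) gives

$$\|s_k\|^2\le\frac{n\alpha^2}{\delta^2(1-\beta_2)}\sum_{j\le k}(\beta_1^2/\beta_2)^j .$$

Use this to bound $X_K$, insert (16) into (9), and undo the normalization. This proves the pathwise bound, and taking expectations proves (5). ∎

### E. Proof of Theorem 2

By the change of units in Step 2 above, assume $\alpha=\delta=\zeta_\infty=1$ and $L=a>\Lambda$.

**Step 1: Duality.** Let $Z$ be the one-point compactification of $\mathbb Z\setminus\{0\}$. Each periodic scalar input defines a continuous function on $Z$ by

$$\phi_g(d)=E_d^a(g)/d^2,\qquad\phi_g(\infty)=a\bar s^2/4,$$

where $\bar s$ is its mean step.

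Suppose that no finite nonnegative combination of these functions is strictly positive on $Z$. The Hahn–Banach and Riesz theorems then give a probability measure $\pi$ on $Z$ with $\int\phi_g\,d\pi\le0$ for all $g$. We have $\phi_g(\infty)\ge0$, with strict inequality for $g\equiv1$. Hence $\pi(\infty)<1$, and

$$w_d=\frac{\pi(d)}{d^2(1-\pi(\infty))}$$

is a multiplier at level $a$. This contradicts $a>\Lambda$.

Some combination is therefore strictly positive. By compactness we may take its coefficients rational, and after scaling, integer. Form a vector input from these scalar inputs with these multiplicities, including all their shifts modulo a common period. Since RAD acts coordinatewise, this input and its steady response satisfy, for some $c>0$,

$$I_a(x_k,g_k;x_j,g_j)\ge3c(j-k)^2\qquad\text{for all }j,k .$$

The norm $\|g_k\|$ is a positive constant, and the mean step satisfies $a\|\bar s\|^2/4\ge3c$.

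**Step 2: The actual iterates.** Feed $g_0,g_1,\dots$ into (2). The difference between its steps and the steady steps tends to zero. Hence

$$I_a(\theta_k,g_k;\theta_j,g_j)\ge2c(j-k)^2$$

when $j$ and $k$ are both large. If one index is fixed and the other tends to infinity, the left side divided by $(j-k)^2$ tends to $a\|\bar s\|^2/4$. The inequality thus fails for only finitely many pairs.

Let $\ell(\theta)=-\tau\langle\bar s,\theta\rangle$, with $\tau>0$ so small that $|\ell(s_k)|\le c$ for all $k$. The data $(\theta_k,g_k,\ell(\theta_k))$ satisfy all but finitely many inequalities of Lemma 1. Moreover, $\ell(\theta_k)/k\to\tau\|\bar s\|^2>0$.

To repair the remaining pairs, run scalar RAD on $h=c'\arctan$, with $c'>0$ chosen so that $h$ is $(a/2)$-smooth. Its iterates $u_k$ decrease strictly. At level $a$, each pair $j\ne k$ of its data has slack at least $a(u_j-u_k)^2/8>0$. Append enough copies of this coordinate and add their function values. All the inequalities then hold. The gradients remain bounded, and the values differ from $\ell$ by a bounded amount.

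**Step 3: The objective.** At every point at distance at least $R$ from the enlarged orbit, prescribe the value and gradient of $\ell$. The inequalities of Lemma 1 are invariant under subtracting $\ell$. After this subtraction, the orbit data are bounded and the new data vanish. All inequalities therefore hold for large $R$.

Lemma 1 gives an $a$-smooth $J_0$ with these data. Both $J_0-\ell$ and $\nabla J_0$ are bounded. Choose $t_0$ below the values of $\ell$ on the $R$-neighborhood of the orbit. Set $J=J_0+\varphi(\ell)$, where $\varphi=0$ on $[t_0,\infty)$ and $\varphi'(t)=-\min\{1,(t_0-t)/\rho\}$ for $t\le t_0$.

For large $\rho$, the function $J$ is $a$-smooth, has bounded gradient, and attains its minimum on $\{\ell\le t_0-\rho\}$. It keeps the prescribed data on the orbit, so RAD follows that orbit. ∎

### F. Proof of Theorem 3

**Part (a).** Use root mean square norms, and put $\bar g_k=(g_k+g_{k+1})/2$. The periodic form of (15) gives $\|\bar g-m\|\le\|\partial_1g\|/(2\mu)$. Since $m_ks_k\ge s_k^2$, at level $a=2\mu$ we obtain

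$$\tfrac{1+\mu}2E_1^a+\tfrac{1-\mu}2E_{-1}^a\le-\tfrac\mu2\big(\|s\|-\tfrac1{2\mu}\|\partial_1g\|\big)^2\le0 .$$

For the upper bound, take $\omega=2\pi/Q$ and $t=\sin^2(\pi/Q)$. If $a>F(t)$, then $A(\omega)>4(1-t)$. For $d\notin Q\mathbb Z$ we have $2\sin\omega\cot(d\omega/2)\le4(1-t)$. Every bracket in $\Phi(\omega)$ is thus nonnegative, and the bracket for $d=1$ is positive. Lemmas 2 and 3 exclude $a<\Lambda$. The choice $Q=2$ gives $\Lambda(0,\beta_2)=2$.

**Part (b).** Write $a=\hat a$ and $\lambda=(a-1)/(2\gamma)$. Then

$$\gamma\lambda^2=4a-a^2,\qquad b\ge9,\qquad3.99<a<4,\qquad\lambda\le\tfrac3{2\gamma}\le\tfrac1{60}.$$

Substitution gives $F(\lambda/4)=a$, so the equality statement will follow from (a). The quantity $\lambda/4$ is continuous in $\beta_1$ and tends to zero as $\beta_1\to1$. At $\beta_1=0.9$ it exceeds $0.00415>\sin^2(\pi/49)$. This proves the existence statement. It remains to show that $E_1^a(g)\le0$ for every periodic $g$.

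**Step 1: An energy identity.** Put $q(y)=(1+y)^{-1/2}$ and $\chi=q(1-q)$. Write $q_k=q(y_k)$, $\chi_k=\chi(y_k)$, $e_k=m_k-m_{k-1}$ and

$$S_k=(1+b)m_k^2+bm_{k-1}^2+(a-1)(1+2b)m_km_{k-1}.$$

Using $g_k=m_k+be_k$ and comparing coefficients, we find

$$2a(g_k+g_{k+1})m_k-a^2m_k^2+(g_{k+1}-g_k)^2=S_{k+1}-S_k+\gamma(e_{k+1}-e_k+\lambda m_k)^2 .$$

Multiply by $q_k$ and sum by parts. Then $-4aE_1^a(g)$ is the period average of

$$(q_{k-1}-q_k)S_k+\gamma r_k^2+a^2\chi_km_k^2,\tag{17}$$

where $r_k\ge0$ is defined by

$$\gamma r_k^2=q_k\gamma(e_{k+1}-e_k+\lambda m_k)^2+(1-q_k)(1+b)^2(e_{k+1}-\beta_1e_k)^2 .$$

In particular, for every $k$,

$$|e_{k+1}-e_k+\lambda m_k|\le r_k\quad\text{or}\quad|e_{k+1}-\beta_1e_k|\le r_k.\tag{18}$$

We cover the negative values of the first term of (17) by the other two terms.

**Step 2: Indices where $q$ increases.** Concavity of $\sqrt{1+y}-1$ gives $1/q_k-1\ge\beta_2(1/q_{k-1}-1)$. Also $(1-\beta_2)/\beta_2\le\mu$. Thus $q_k>q_{k-1}$ implies

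$$q_k-q_{k-1}\le\mu q_{k-1}(1-q_k)\le\mu\min\{\chi_{k-1},\chi_k\}.$$

Furthermore, $S_k\le A_1m_k^2+A_2m_{k-1}^2$ for positive constants with $A_1+A_2=a/\mu$. These indices therefore cost at most $a\sum\chi_km_k^2$. At least $11.9\,\chi_km_k^2$ remains available at each index.

**Step 3: Indices where $q$ decreases.** Call $k$ *bad* if $\kappa:=q_{k-1}-q_k>0$ and $S_k<0$. Then $m_km_{k-1}<0$, and

$$-S_k\le\big(\tfrac34(1+2b)-\tfrac b2\big)e_k^2\le(b+1)e_k^2 .$$

It suffices to cover $\Theta_k=\kappa(b+1)e_k^2$. Let $H=\lceil(b+1)/4\rceil$, so that $3\le H\le4b/11$. We use two rules.

1. If $\sum_{j=k-1}^{k+H-1}\gamma r_j^2\ge\Theta_k$, draw on these terms in order until $\Theta_k$ is covered.
2. Otherwise, draw on the terms $11.9\,\chi_jm_j^2$ with $k<j\le k+H$.

We must show that the second rule suffices and that no term is overdrawn. By symmetry, assume $m_{k-1}<0<m_k$. In the numerical estimates below, $m,e,g,r$ are measured in units of $e_k$.

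Suppose that $\gamma r_{k-1}^2<\Theta_k$. Then $r_{k-1}<1/3$, and (18) gives $e_{k-1}\ge0.65$. Hence $g_{k-1}\ge g_k/2>0$. In the original units, let $U=y_{k-1}+(1-\beta_2)g_k^2$. We have $y_{k-1}\ge U/5$ and $y_k\le U$, so

$$\kappa\le q(U/5)-q(U)\le\min\{\tfrac13,\tfrac32\chi(U)\}.\tag{19}$$

The first bound in the minimum follows from $-yq'(y)\le3^{-3/2}$ and $3^{-3/2}\ln5<1/3$. With $v=q(U)$, the second is equivalent to $(5-3v)\sqrt{5(1+4v^2)}\ge10$. To check this, bound the root below by $2+2v$ for $v\le1/2$ and by $1+4v$ for $v\ge1/2$.

Now suppose that $\sum_{j=k-1}^{k+h-1}\gamma r_j^2<\Theta_k$ for some $0\le h\le H$. By (19), $\sum_{j=k}^{k+i-1}r_j\le\sqrt{i/(3b)}<0.35$ for $i\le h$. Induction gives

$$\frac14<1-\frac i{b+1}-\sqrt{\frac i{3b}}\le e_{k+i}\le1.35\qquad(0\le i\le h).\tag{20}$$

Indeed, if these bounds hold up to an index $j<k+H$, then $0<m_j\le1.35H$ and $\lambda m_j\le1/(b+1)$. Either alternative in (18) then gives

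$$\min\{e_j,1\}-\tfrac1{b+1}-r_j\le e_{j+1}\le e_j+r_j .$$

**Step 4: The second rule suffices.** Here (20) holds with $h=H$. For $1\le i\le H$,

$$0<g_{k+i}\le m_k+1.35(H+b)\le1.85\,g_k .$$

Since $(1-\beta_2)g_k^2\le4U/5$ and $\beta_2^{H+1}\ge1/2$, we obtain $U/2\le y_{k+i}\le(1+3i)U$.

We also have $\chi(tU)\ge\min\{t,t^{-1/2}\}\chi(U)$. This follows from concavity of $1-q$ for $t\le1$, and from $q(tU)\ge q(U)/\sqrt t$ for $t\ge1$. With (19), it yields

$$11.9\,\chi_{k+i}m_{k+i}^2\ge\frac{7.9\,\kappa\,m_{k+i}^2}{\sqrt{1+3i}} .$$

By (20), $m_{k+1}\ge0.7$, $m_{k+2}\ge1.2$ and $m_{k+3}\ge1.6$. The first three terms therefore total more than $12\kappa$. For $i\ge4$ we have $m_{k+i}\ge(i+3)/4$, so each further term exceeds $4\kappa$. The total is at least $4H\kappa\ge\Theta_k$.

**Step 5: No term is overdrawn.** Under the second rule, $m$ keeps its sign on $[k,k+H]$. Different bad indices thus use disjoint terms.

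Under the first rule, suppose that $k$ draws on $\gamma r_j^2$ with $j\ge k$. Then (20) holds up to index $j$, so $m$ keeps its sign on $[k,j]$. The only other index that can draw on this term is $j+1$. If $j+1$ is bad, then $e_{j+1}<-m_j<0$, and (18) gives $r_j\ge0.9(|e_{j+1}|+e_j)$. Using $e_j>1/4$ and $\kappa\le1/3$, we get

$$\gamma r_j^2\ge7.29\,(b+1)\big(e_{j+1}^2+\tfrac1{16}\big)\ge\Theta_{j+1}+\Theta_k .$$

The term covers both demands.

The allocation is periodic, so the average of (17) is nonnegative. Hence $w_1=1$ is a multiplier at level $\hat a$. ∎
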